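\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Rmk}{Remark}
\newtheorem{Lem}{Lemma}

\title{Error-free generalization in Hebbian-like neural networks:\\ dreaming saturates at $N/(\log N)^{1/3}$ archetypes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Hopfield network of $N$ neurons trained on unlabelled examples, of quality $r<1$, of $P\le N$ hidden archetypes, and we ask when all the archetypes become exact attractors. For the dreaming kernel, optimized over the dreaming time and the sample size, we prove a sharp threshold at $P=c_rN/(\log N)^{1/3}$, where $c_r=[(3-2\sqrt2)r^2/(2-2r^2)]^{2/3}$. Deleting the self-couplings changes only the constant. Early stopping, often regarded as equivalent to dreaming, has instead a sharp threshold of order $N/\log\log N$, and without self-couplings it succeeds at every load below one. In all cases $O(\log N)$ examples per class suffice. These results follow from a formula which, for any analytic function of the unsupervised Hebbian matrix, gives the smallest of the $NP$ stabilities in terms of three traces.
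\end{abstract}

\section{Introduction}

The Hopfield network \cite{Hopfield} stores binary patterns as attractors of a neural dynamics. With Hebb's rule and $N$ neurons, the number of random patterns that can be retrieved without a single error is of order $N/\log N$ \cite{MPRV,Bovier,KP}. The projection rule \cite{PGD,KS} makes up to $N$ patterns exact fixed points. The \emph{dreaming} kernel \cite{FAB} interpolates between the two rules as a parameter $t$, the dreaming time, grows from zero to infinity.

A different task arises when the patterns, now called \emph{archetypes}, are hidden and the network only sees unlabelled corrupted examples of them \cite{Fontanari,AABD,LaD}. For this setting Agliari, Fachechi and Luongo \cite{AFL} computed the spectrum of the dreaming kernel in the big-data limit. They found that the noise moves the null eigenvalues of the Hebbian matrix to a peak at $\alpha(1-r^2)$, where $\alpha$ is the load and $r$ the quality of the examples. They then estimated the overlap after one update, under the working assumption that the local fields are independent and Gaussian. Since then, the spectrum at finite sample size has been derived by replicas and compared with simulations \cite{AMFV}. There are also replica computations for a related rule \cite{BDFMO}, and random-duality estimates of the capacity of dreaming for approximate retrieval of clean patterns \cite{Stojnic}. In \cite{AAAF} dreaming was identified with ridge regularization and matched to early stopping of gradient descent.

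These analyses describe spectra and macroscopic overlaps. They leave open whether the main virtue of the projection rule, exactness, survives in the unsupervised setting: \emph{how many archetypes can dreaming turn into exact attractors, without ever seeing one?} We know of no earlier result on this question beyond the Hebbian scale $N/\log N$.

We show that the shifted peak of \cite{AFL} decides the answer. It acts as a ridge that dreaming cannot remove, and the capacity is of order $N/(\log N)^{1/3}$ however many examples are supplied. We determine the constant and the whole phase boundary. We also show that early stopping has a capacity of strictly larger order. The proofs rest on a theorem that replaces the Gaussian assumption for the stabilities and remains valid down to probabilities of order $1/(NP)$.

We first fix the models and the notion of learning (Sec.~\ref{sec:frame}). We then state the theorem on the smallest stability (Sec.~\ref{sec:extreme}), apply it to dreaming and to early stopping (Sec.~\ref{sec:work}), and discuss the outcome (Sec.~\ref{sec:disc}). All proofs are in the Appendices.

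\section{The framework: dataset, kernels and attractors}\label{sec:frame}

We write $x\sim\mathrm{Rad}(p)$ for a $\pm1$ variable of mean $p$. The archetypes and the examples are
$$
\zeta_i^\mu\sim\mathrm{Rad}(0),\qquad \xi_i^{\mu,A}=\chi_i^{\mu,A}\zeta_i^\mu,\qquad \chi_i^{\mu,A}\sim\mathrm{Rad}(r),
$$
for $i\le N$, $\mu\le P$, $A\le M$, with all the $\zeta$'s and $\chi$'s independent. The quality $r\in(0,1)$ is fixed, while $P$, $M$ and $t\ge0$ are deterministic functions of $N\to\infty$. We always assume $P\le N$ and $P=N^{1-o(1)}$, and we set
$$
\alpha=\frac PN,\quad L=\log N,\quad s=1-r^2,\quad \varrho=\frac{r^2}{s},\quad \delta=\alpha s,\quad \bar\chi_i^\mu=\frac1M\sum_A\chi_i^{\mu,A}.
$$
An event holds \emph{with high probability} (w.h.p.) if its probability tends to one. It holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(N^{-D})$ for every $D$. The letters $c,K$ denote positive constants that may change from line to line.

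Let $Y_{(\mu A),i}=\xi_i^{\mu,A}/\sqrt{NM}$ and $Z_{\mu i}=\zeta_i^\mu/\sqrt N$. The unsupervised Hebbian matrix is $\bb H=\bb Y^\top\bb Y$. The Hebbian and correlation matrices of the archetypes are $\bb W=\bb Z^\top\bb Z$ and $\bb C=\bb Z\bb Z^\top$. As observed in \cite{AFL}, for $M\to\infty$ the matrix $\bb H$ tends to
$$
\bb H_0=\delta\bb 1+r^2\bb W .
$$
We consider two coupling matrices:
\begin{itemize}
\item[a)] the \emph{dreaming} kernel $\bb J^D(t)=(1+t)\bb H(\bb 1+t\bb H)^{-1}$, which is the unsupervised matrix of \cite{AFL};
\item[b)] the \emph{early-stopped} kernel $\bb J^E(t)=\bb 1-e^{-t\bb H}$, which is the unregularized gradient flow of \cite{AAAF}, up to the unit of time.
\end{itemize}
Each may be used with its self-couplings $J_{ii}$, as in \cite{AFL}, or with the diagonal set to zero, as in \cite{AMFV}. The dynamics is $\bb\sigma^{(n+1)}=\operatorname{sign}(\bb J\bb\sigma^{(n)})$, and a neuron with zero field keeps its state. The \emph{stability} of neuron $i$ in archetype $\mu$ is $\Delta_i^\mu=J_{ii}+h_i^\mu$, where
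$$
h_i^\mu=\zeta_i^\mu\sum_{j\ne i}J_{ij}\zeta_j^\mu,\qquad h_{\min}=\min_{i,\mu}h_i^\mu .
$$

\begin{Def}
A configuration is an \emph{attractor} if it is a fixed point and the dynamics eventually reaches it from each of its $N$ neighbours. The network \emph{learns} if all the archetypes are attractors. A kernel has \emph{capacity} $P_c$ if, for every $\varepsilon\in(0,1)$:
\begin{enumerate}
\item for $P\sim(1-\varepsilon)P_c$ there are $M$ and $t$ for which it learns w.h.p.;
\item for $(1+\varepsilon)P_c\le P\le N$ and any $M$ and $t$, w.h.p.\ it does not learn.
\end{enumerate}
\end{Def}

Asking only for fixed points would be vacuous: when $\bb H$ has full rank both kernels tend to the identity as $t\to\infty$, and every configuration is fixed. Our requirement is deliberately weak, which strengthens the negative results. In the positive ones the basins will be much larger.

\begin{Lem}\label{lem}
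The following statements hold.
\begin{enumerate}
\item If $\bb J$ is positive semidefinite and the network learns, then $h_{\min}\ge\lambda_{\min}(\bb J)$.
\item Let $m_0=4/\log(1/s)$. If $\limsup M/L<m_0$ and $\bb J$ is any function of the examples and their labels, then w.h.p.\ the network does not learn.
\item Let $\alpha\to0$. Suppose that, in probability, $\|\bb J-\tau\bb 1-\bb W\|\to0$ and $h_{\min}\to h_*$, for constants $h_*>\tau\ge0$. Then there is $\rho>0$ such that w.h.p.\ every configuration within Hamming distance $\rho N$ of an archetype reaches it in $O(\log N)$ steps. Moreover, for fixed $p>\tau$, a fresh example of quality $p$ w.h.p.\ reaches its archetype.
\end{enumerate}
\end{Lem}

The proof is given in App.~\ref{app:lem}.

\section{Extremal properties of the stabilities}\label{sec:extreme}

Lemma \ref{lem} reduces learning to the study of $h_{\min}$. We compute this quantity for a whole class of couplings $\bb J=f(\bb H)$.

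\begin{Def}
A sequence of functions $f=f_N$ is \emph{admissible} if there are deterministic intervals $\mathcal I\subset[0,K]$ and numbers $\eta=N^{-o(1)}\le1$ such that:
\begin{enumerate}
\item $\mathcal I$ contains the spectrum of $\bb H$ w.o.p.;
\item $f$ is real on $\mathcal I$, and is holomorphic and bounded by $1/\eta$ within distance $2\eta$ of $\mathcal I$.
\end{enumerate}
When taking expectations of $f(\bb H)$, eigenvalues outside $\mathcal I$ are mapped to zero.
\end{Def}

The mean self-coupling and the first two moments of the stability are traces:
$$
d=\frac1N\E\Tr\bb J,\qquad \mu_k=\E(\Delta_i^\mu)^k=\frac1P\E\Tr\bb J^k\bb W\quad(k=1,2).
$$
From them we define a \emph{gain} $b$ and a \emph{crosstalk variance} $\omega$ by
$$
b=\frac{\mu_1-d}{r},\qquad \omega=\mu_2-\mu_1^2-\frac{b^2s}{M}.
$$
Let $I(x)=\frac{1+x}2\log\frac{1+x}{1+r}+\frac{1-x}2\log\frac{1-x}{1-r}$ be the rate function of $\bar\chi_i^\mu$. With the convention $\infty\cdot0=0$, put
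\begin{equation}\label{eq:hstar}
h_*(\beta,v,m)=\min\Big\{\beta x-\sqrt v\,y\;:\;-1\le x\le r,\;\; y\ge0,\;\; mI(x)+\frac{y^2}2\le2\Big\}.
\end{equation}

\begin{Thm}\label{thm:main}
Let $\bb J=f(\bb H)$ with $f$ admissible, and let $M/L\to m\in[0,\infty]$. Then $\liminf L\omega\ge0$, and:
\begin{enumerate}
\item for every $\varepsilon>0$, w.o.p.\ $\max_{i,j}|J_{ij}-d\,\delta_{ij}|\le N^{-1/2+\varepsilon}$;
\item if $b\to\beta\in[0,\infty)$ and $L\omega\to v<\infty$, then $h_{\min}\to h_*(\beta,v,m)$ in probability;
\item if $b$ is bounded and $L\omega\to\infty$, then $h_{\min}\to-\infty$ in probability.
\end{enumerate}
\end{Thm}

The proof is given in App.~\ref{app:main}.

\begin{Rmk}
The minimum is the same as for $NP$ independent variables $b\bar\chi+\sqrt\omega\,g$, with $g$ standard normal. For $M\gg\log N$ we get $h_*=\beta r-2\sqrt v$, so the Gaussian approximation of \cite{AFL} correctly predicts even the smallest stability. For $M$ of order $\log N$ it does not in general, because the binomial tail of $\bar\chi$ matters.
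\end{Rmk}

\section{Extremal tools at work: the capacity for exact generalization}\label{sec:work}

We begin with the phase diagram of dreaming at all loads above the Hebbian scale.

\begin{Thm}\label{thm:dream}
Let $\alpha L\to\infty$, and suppose that the limits
$$
m=\lim\frac ML\in(0,\infty],\qquad \tau=\lim t\delta\in[0,\infty],\qquad v=\lim\frac{\alpha L}{r^4}\Big(\delta+\frac1t\Big)^2\in[0,\infty]
$$
exist. Put $h_*=h_*(1/r,v,m)$, with $h_*=-\infty$ if $v=\infty$. For the dreaming kernel with self-couplings:
\begin{enumerate}
\item if $h_*>\tau$, the network learns w.h.p., and the conclusions of Lemma \ref{lem}(3) hold;
\item if $h_*<\tau$, w.h.p.\ the network does not learn.
\end{enumerate}
Without self-couplings, both statements hold with $\tau$ replaced by $0$.
\end{Thm}

\begin{Cor}\label{cor}
The capacity of the dreaming kernel is
$$
P_c=\Big[\frac{k_c\,r^2}{2(1-r^2)}\Big]^{2/3}\frac{N}{(\log N)^{1/3}},\qquad
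k_c=\begin{cases}3-2\sqrt2&\text{with self-couplings},\\ 1&\text{without self-couplings}.\end{cases}
$$
At $P\sim(1-\varepsilon)P_c$, a sample size $M=O(\log N)$ suffices.
\end{Cor}

Both results are proved in App.~\ref{app:dream}.

\begin{Rmk}
Let $P\sim aN/L^{1/3}$, $M\gg L$ and $k=2a^{3/2}/\varrho<3-2\sqrt2$. With self-couplings, the successful dreaming times form the window $\tau_-<\tau<\tau_+$, where
$$
\tau_\pm=\tfrac12\big(1-k\pm\sqrt{1-6k+k^2}\big).
$$
At capacity the window closes on $t\sim(\sqrt2-1)/[\alpha(1-r^2)]$. A fresh test example, of quality $r$, is cleaned of every error if in addition $\tau<r$.
\end{Rmk}

\begin{Rmk}
If $N/L\ll P\ll N/L^{1/3}$, any $t$ with $\sqrt{\alpha L}\ll t\ll1/\alpha$ gives $\tau=v=0$. Then $h_*>0$ exactly when $m>2/I(0)=m_0$. By Lemma \ref{lem}(2), in this range dreaming needs asymptotically no more examples than the best rule that is given the labels.
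\end{Rmk}

Early stopping goes past the barrier of Corollary \ref{cor}.

\begin{Thm}\label{thm:early}
For the early-stopped kernel:
\begin{enumerate}
\item with self-couplings, the capacity is
$$
P_c=\frac{2r^2\log2}{1-r^2}\,\frac N{\log\log N};
$$
\item without self-couplings, if $\alpha\to\alpha_0\in(0,1)$, there are $M$ and $t$ for which w.h.p.\ every configuration within distance $N^{1/3}$ of an archetype is mapped to it in one step.
\end{enumerate}
In both cases success is achieved with $M=O(\log N)$ and $t=O(\log\log N)$.
\end{Thm}

The proof is given in App.~\ref{app:early}.

\section{Discussion of the results}\label{sec:disc}

The exponent $1/3$ can be read off the big-data limit. There
$$
(\bb 1+t\bb H_0)^{-1}\propto(\bb 1+t_{\rm eff}\bb W)^{-1},\qquad t_{\rm eff}=\frac{tr^2}{1+t\delta}<\frac\varrho\alpha .
$$
Off the diagonal, dreaming on the examples is thus the same as dreaming on the archetypes for a time $t_{\rm eff}$, which stays bounded as $t\to\infty$. This is an instance of the known equivalence between input noise and ridge regularization \cite{Bishop}. Dreaming reduces the Hebbian crosstalk $\sqrt\alpha$ by a factor of about $t_{\rm eff}$, so a residue $\alpha^{3/2}/\varrho$ survives. Exactness at $NP$ sites requires this residue to be below $1/(2\sqrt{\log N})$.

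Self-couplings add a second constraint. The peak of the spectrum of $\bb J^D(t)$ moves to $\tau/(1+\tau)$, and once it passes $1/2$ a wrong neuron sustains itself. The same mechanism limits the projection rule with self-couplings to $\alpha<1/2$ \cite{KS}. The compromise between the two constraints gives $\tau=\sqrt2-1$.

For early stopping, $e^{-t\bb H_0}=e^{-t\delta}e^{-tr^2\bb W}$. The shift factors out and the crosstalk decays exponentially, so only the second constraint remains. The contrast resembles the saturation of Tikhonov regularization in inverse problems \cite{EHN}. Here it means that two kernels which are close in Frobenius norm and in simulations \cite{AAAF} have capacities of different orders.

Our results are asymptotic, and their corrections are expected to decay only logarithmically, so they should not be read as predictions for small networks. They place no limit on approximate retrieval. Theorem \ref{thm:dream} also leaves out the regime $P=O(N/\log N)$, where $\bb H$ can be singular with $M\asymp\log N$ and single examples can be memorized.

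\appendix

\section{Proof of Lemma \ref{lem}}\label{app:lem}

\emph{1.} We use the usual energy argument \cite{GFP}. If $\bb\sigma'$ is the update of $\bb\sigma$, then $(\bb\sigma'-\bb\sigma)^\top\bb J\bb\sigma\ge0$. Hence, with $d_H$ the Hamming distance,
$$
\bb\sigma'^\top\bb J\bb\sigma'-\bb\sigma^\top\bb J\bb\sigma\ge(\bb\sigma'-\bb\sigma)^\top\bb J(\bb\sigma'-\bb\sigma)\ge4\lambda_{\min}(\bb J)\,d_H(\bb\sigma,\bb\sigma').
$$
Start from $\bb\zeta^\mu$ with neuron $i$ flipped. On the way to $\bb\zeta^\mu$ the quadratic form gains exactly $4h_i^\mu$, and at least one flip occurs. Therefore $h_i^\mu\ge\lambda_{\min}(\bb J)$.

\emph{2.} Call $(i,\mu)$ a tie if $|\sum_A\xi_i^{\mu,A}|\le1$. Ties occur independently, with probability at least $cs^{M/2}/\sqrt M\ge N^{-2+c}$ for large $N$. So the number $n$ of classes containing a tie diverges in probability.

Given the labelled examples, $\bb J$ is fixed and the $\zeta_i^\mu$ are independent. At a tie, each value has conditional probability at most $(1+r)/2$. Choose one tie in each of the $n$ classes and condition on all the other entries. Two neighbouring configurations cannot both be attractors, so at most one value at each chosen tie is compatible with learning. The conditional probability of learning is thus at most $((1+r)/2)^n$.

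\emph{3.} We use a contraction argument in the spirit of \cite{KP}. An $n\times k$ Rademacher matrix has norm at most $K(\sqrt n+\sqrt k+x)$ with probability at least $1-2e^{-x^2}$ \cite[Thm.~4.4.5]{V}. By a union bound, w.h.p.\ every set $S$ of at most $\rho N$ columns satisfies $\|\bb Z_S\|^2\le K(\alpha+\rho\log(e/\rho))$. The off-diagonal part $\bb J^\circ$ of $\bb J$ is $\bb W+o(1)$ in norm. Put $\gamma=(h_*-\tau)/3$. For small $\rho$, w.h.p.
$$
\|\bb J^\circ_{S'S}\|\le\gamma/2\quad\text{whenever }|S|,|S'|\le\rho N,\qquad h_i^\mu-|J_{ii}|\ge2\gamma\quad\text{for all }i,\mu .
$$
Let $\bb\sigma$ differ from $\bb\zeta^\mu$ on a set $S$ with $|S|\le\rho N$, and let $\bb x$ equal $\bb\zeta^\mu$ on $S$ and zero elsewhere. Then $\zeta_i^\mu(\bb J\bb\sigma)_i\ge2\gamma-2|(\bb J^\circ\bb x)_i|$. A neuron that is wrong after the update therefore has $|(\bb J^\circ\bb x)_i|\ge\gamma$. For empty $S$ there is no such neuron. Otherwise, a set $S'$ of $\lceil|S|/2\rceil$ of them would give $\|\bb J^\circ_{S'S}\|\ge\gamma/\sqrt2$, which is impossible. So each step at least halves the number of errors.

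For a fresh example $\bb\sigma$ of quality $p$, the conditional mean of $|\bb W(\bb\sigma-p\bb\zeta^\mu)|^2$ is at most $\|\bb W\|_F^2$. Since $\|\bb C-\bb 1\|\to0$ (see \eqref{eq:norms}), this is $o(N)$, and also $|\bb W\bb\zeta^\mu-\bb\zeta^\mu|^2=o(N)$. Hence $|\bb J\bb\sigma-\tau\bb\sigma-p\bb\zeta^\mu|^2=o(N)$ in probability. As $p>\tau$, the first step leaves $o(N)$ errors, and the previous paragraph applies. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The first two steps use the cavity and Schur-complement techniques familiar from local laws for random matrices, see \cite{BK}.

We write $X\prec a$, or $X=O_\prec(a)$, if $(\E|X|^q)^{1/q}\le N^{o(1)}a$ for each fixed $q$, uniformly in all indices and parameters. This relation is preserved by sums, products and integrals. It implies $|X|\le N^\varepsilon a$ w.o.p.\ for each $\varepsilon>0$.

The data attached to different sites $i$ are i.i.d. A superscript $(S)$ means that the sites in $S$ have been deleted, with unchanged normalizations. Burkholder's inequality, applied to the martingale that reveals one site at a time, gives
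\begin{equation}\label{eq:burk}
\Phi-\Phi^{(j)}\prec N^{-1}\ \text{ for all }j\quad\Longrightarrow\quad\Phi-\E\Phi\prec N^{-1/2}.
\end{equation}
Vectors in $\mathbb C^{PM}$ consist of $P$ blocks, one for each class. Let $\bb U$ be the $PM\times P$ matrix whose column $\bb U_\mu$ equals $M^{-1/2}$ on block $\mu$ and zero elsewhere. Then
\begin{equation}\label{eq:dec}
\bb Y=r\bb U\bb Z+\bb E .
\end{equation}
Given $\bb Z$, the entries of $\bb E$ are independent and centred, have variance $s/(NM)$, and are bounded by $2/\sqrt{NM}$. Let $\bb y_i,\bb e_i$ be the columns of $\bb Y,\bb E$. The blocks of $\sqrt N\bb y_i$ are independent symmetric unit vectors, and its covariance $\bb\Sigma=r^2\bb U\bb U^\top+(s/M)\bb 1$ has norm at most one. If $\bb x$ is independent of site $i$ and $|\bb x|\prec a$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoef}
\sqrt N\,\bb y_i^\top\bb x\prec a,\qquad \sqrt N\,\bb e_i^\top\bb x\prec aM^{-1/2}.
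\end{equation}

\paragraph{Step 1: resolvent identities.}
Let $\mathcal C$ be the counterclockwise curve at distance $\eta$ from $\mathcal I$, with the points $|\operatorname{Im}w|<N^{-2}$ removed. For $w\in\mathcal C$ and $\bb z^\mu=\bb\zeta^\mu/\sqrt N$, define
$$
\bb G=(\bb H-w)^{-1},\qquad \bb T=\bb 1-\bb Y\bb G\bb Y^\top=-w(\bb Y\bb Y^\top-w)^{-1},\qquad \bb u^\mu=\bb Y\bb G\bb z^\mu .
$$
Their norms are always polynomially bounded, and are at most $N^{o(1)}$ w.o.p. So they are $\prec1$. By interlacing, the same holds after deleting any set of sites. Cauchy's formula gives, in operator norm,
\begin{equation}\label{eq:cauchy}
\bb J=-\frac1{2\pi\mathrm i}\int_{\mathcal C}f\,\bb G\,dw+O_\prec(N^{-2}).
\end{equation}
With $\bb Y_S$ the columns in $S$, block inversion gives
\begin{gather}
\frac1{G_{ii}}=\bb y_i^\top\bb T^{(i)}\bb y_i-w,\qquad
\sum_{j\ne i}G_{ij}x_j=-G_{ii}\,\bb y_i^\top\bb Y^{(i)}\bb G^{(i)}\bb x^{(i)},\label{eq:schur}\\
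\bb u^\mu-\bb u^{\mu,(S)}=\bb T^{(S)}\bb Y_S\,\bb G_{SS}\big(\bb z^\mu_S-\bb Y_S^\top\bb u^{\mu,(S)}\big).\label{eq:block}
\end{gather}
By \eqref{eq:hoef}, each entry of the last bracket is $\prec N^{-1/2}$. Hence, for $\bb x$ independent of site $j$ with $|\bb x|\prec1$,
\begin{equation}\label{eq:infl}
|\bb u^\mu-\bb u^{\mu,(S)}|\prec\sqrt{|S|/N},\qquad \bb x^\top(\bb u^\mu-\bb u^{\mu,(j)})\prec N^{-1}.
\end{equation}

By the Hanson--Wright inequality \cite[Thm.~6.2.1]{V}, a quadratic form with matrix $\bb B$, in independent centred variables bounded by $a$, deviates from its mean by $O_\prec(a^2\|\bb B\|_F)$. Expand $\bb y_i^\top\bb T^{(i)}\bb y_i$ using \eqref{eq:dec}. Apply this bound to the form in $(\zeta_i^\mu)_\mu$. Then, given $(\zeta_i^\mu)_\mu$, apply it to the form in $\bb e_i$, and apply Hoeffding's inequality to the cross term. We get
$$
\bb y_i^\top\bb T^{(i)}\bb y_i-N^{-1}\Tr\bb\Sigma\bb T^{(i)}\prec N^{-1/2}.
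$$
Deleting a site changes $\bb T$ by a matrix of rank at most one and norm $\prec1$, so \eqref{eq:burk} applies to the normalized trace. Thus $1/G_{ii}$ is within $O_\prec(N^{-1/2})$ of a constant. For an independent copy $G'_{ii}$ it follows that $G_{ii}-G_{ii}'=G_{ii}G'_{ii}(1/G'_{ii}-1/G_{ii})\prec N^{-1/2}$. By Jensen's inequality,
\begin{equation}\label{eq:g}
G_{ii}-g\prec N^{-1/2},\qquad g(w):=\E G_{11}.
\end{equation}
Also $G_{ij}\prec N^{-1/2}$ for $i\ne j$, by \eqref{eq:schur} and \eqref{eq:hoef}. Together with \eqref{eq:cauchy}, this proves statement 1.

\paragraph{Step 2: the fields as sums of independent variables.}
Let $\bb\Pi=\bb 1$ if $M\le\sqrt N$, and $\bb\Pi=\bb U\bb U^\top$ otherwise. Define
$$
\bb p^\mu=\frac1{2\pi\mathrm i}\int_{\mathcal C}fg\,\bb\Pi\bb u^\mu\,dw ,
$$
and define $\bb p^{\mu,(S)}$ likewise, with the same $g$. These vectors are real by conjugation symmetry, and they inherit \eqref{eq:infl}.

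Fix $\varepsilon\in(0,1/2]$ and a set $S\ni i$ with $|S|\le N^{1-\varepsilon}$. Then
\begin{equation}\label{eq:lin}
h_i^\mu=\zeta_i^\mu\sqrt N\,\bb y_i^\top\bb p^{\mu,(S)}+O_\prec(N^{-\varepsilon/2}).
\end{equation}
For $S=\{i\}$ and without $\bb\Pi$, this follows from \eqref{eq:cauchy}, \eqref{eq:schur} and \eqref{eq:g}. Inserting $\bb\Pi$ costs $O_\prec(N^{-1/4})$ by \eqref{eq:hoef}, because $(\bb 1-\bb\Pi)\bb y_i=(\bb 1-\bb\Pi)\bb e_i$. Finally, $\bb p^{\mu,(i)}-\bb p^{\mu,(S)}$ is independent of site $i$ and has norm $\prec N^{-\varepsilon/2}$, so \eqref{eq:hoef} applies again.

By \eqref{eq:infl} and \eqref{eq:burk}, the variables $\bb x^\top\bb p^\mu$, for deterministic unit $\bb x$, and $\bb p^{\mu\top}\bb\Sigma\bb p^\nu$ are within $O_\prec(N^{-1/2})$ of their means. Symmetry determines the form of these means. Flipping archetype $\nu$ together with its examples preserves the law of the data and the matrix $\bb H$. For $\mu\neq\nu$, it reverses the sign of block $\nu$ of $\bb p^\mu$ and the sign of $\bb p^{\mu\top}\bb\Sigma\bb p^\nu$. The law is also invariant under permutations of the classes and of the examples within a class. Therefore
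$$
\E\bb p^\mu=b'\bb U_\mu,\qquad \E\,\bb p^{\mu\top}\bb\Sigma\bb p^\nu=\delta_{\mu\nu}\big[b'^2(r^2+s/M)+\omega'\big]
$$
for some numbers $b',\omega'\prec1$, and $\omega'\ge0$ by Jensen's inequality.

Each block of the range of $\bb\Pi$ has dimension at most $\sqrt N$. So each block of $\bb p^\mu-b'\bb U_\mu$ has norm $\prec N^{-1/4}$, and each block of $\bb p^{\mu,(S)}-b'\bb U_\mu$ has norm $\prec N^{-\varepsilon/2}$. Put
$$
X^\mu_{i\lambda}=M^{-1/2}\sum_A\xi_i^{\lambda,A}p^{\mu,(S)}_{\lambda A},\qquad R_i^\mu=\zeta_i^\mu\sum_{\lambda\ne\mu}X^\mu_{i\lambda}.
$$
Then \eqref{eq:lin} becomes
\begin{equation}\label{eq:rep}
h_i^\mu=b'\bar\chi_i^\mu+R_i^\mu+O_\prec(N^{-\varepsilon/2}).
\end{equation}
Let $\E_S,\Prob_S$ denote conditioning on the sites outside $S$. Under $\Prob_S$, the variable $X_{i\lambda}^\mu$ is symmetric and depends only on class $\lambda$ at site $i$. For $\lambda\ne\mu$ it is bounded by the norm of block $\lambda$ of $\bb p^{\mu,(S)}$, which is $\prec N^{-\varepsilon/2}$. Removing blocks $\mu$ and $\nu$ from $\bb p^{\mu,(S)\top}\bb\Sigma\bb p^{\nu,(S)}$ gives
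\begin{equation}\label{eq:cov}
\sum_{\lambda\notin\{\mu,\nu\}}\E_S\,X_{i\lambda}^\mu X_{i\lambda}^\nu=\omega'\delta_{\mu\nu}+O_\prec(N^{-\varepsilon/2}).
\end{equation}
Now take $\varepsilon=1/2$ and compute the mean and variance of $J_{ii}+h_i^\mu$ from \eqref{eq:rep}:
$$
\mu_1=d+b'r+O(N^{-1/5}),\qquad \mu_2-\mu_1^2=b'^2s/M+\omega'+O(N^{-1/5}).
$$
Thus $b-b'$ and $\omega-\omega'$ are $O(N^{-1/6})$. In particular $\liminf L\omega\ge0$.

\paragraph{Step 3: tails.}
Assume the hypotheses of statement 2. By \eqref{eq:rep} we may replace $h_i^\mu$ with $\beta\bar\chi_i^\mu+R_i^\mu$. These two terms are independent under $\Prob_S$. For $x\in[-1,r]$, the Cram\'er--Chernoff estimates give
\begin{equation}\label{eq:cramer}
\Prob\big(\min(\bar\chi_i^\mu,r)\le x\big)\le e^{-MI(x)},\qquad \Prob(\bar\chi_i^\mu\le x)=N^{-mI(x)+o(1)}\ \text{ if }mI(x)<\infty .
\end{equation}
From now on we fix the sites outside $S$ in the event, which holds w.o.p., that the block norms above and the errors in \eqref{eq:cov} are all at most $N^{-\varepsilon/4}$. Then $R_i^\mu$ is distributed as a sum of independent centred variables bounded by $N^{-\varepsilon/4}$, with total variance $(v+o(1))/L$.

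If $v=0$, Bernstein's inequality with $S=\{i\}$ gives $\max_{i,\mu}|R_i^\mu|\to0$ in probability. The $\bar\chi_i^\mu$ are $N^{2-o(1)}$ independent variables, so the claim follows from \eqref{eq:cramer}.

Let $v>0$. Bernstein's inequality and Kolmogorov's converse exponential inequality \cite[Lemma 8.1]{LT} give, for any such sum and any fixed $y>0$,
\begin{equation}\label{eq:tail}
\Prob_S\big(R_i^\mu\le-y\sqrt v\big)=N^{-y^2/2+o(1)}.
\end{equation}

\paragraph{Step 4: no field is much smaller than $h_*$.}
Take $S=\{i\}$ and $\gamma>0$. Fix a finite grid in $[-1,r]$ that contains $r$ and has mesh at most $\gamma/(1+\beta)$. If $\beta\bar\chi_i^\mu+R_i^\mu\le h_*-2\gamma$, then for some grid point $x$
$$
\min(\bar\chi_i^\mu,r)\le x\qquad\text{and}\qquad R_i^\mu\le h_*-\beta x-\gamma .
$$
If $mI(x)>2$, the first event has probability at most $N^{-2-c}$. Otherwise let $y\ge0$ solve $mI(x)+y^2/2=2$. By \eqref{eq:hstar} the second event implies $R_i^\mu\le-y\sqrt v-\gamma$. By \eqref{eq:cramer} and \eqref{eq:tail} the joint probability is again at most $N^{-2-c}$. A union bound over $(i,\mu)$ gives $h_{\min}\ge h_*-3\gamma$ w.h.p.

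\paragraph{Step 5: some field is close to $h_*$.}
Take $x\in[-1,r]$ and $y>0$ with $\theta:=mI(x)+y^2/2<2$. By convexity, such pairs are dense in the feasible set of \eqref{eq:hstar}. Choose $\varepsilon<\min(1/2,2-\theta)$ and $|S|=\lfloor N^{1-\varepsilon}\rfloor$. For $i\in S$ let
$$
\mathcal E_i^\mu=\{\bar\chi_i^\mu\le x,\ R_i^\mu\le-y\sqrt v\},\qquad\text{so that}\quad\Prob_S(\mathcal E_i^\mu)=N^{-\theta+o(1)}.
$$
For $\mu\ne\nu$, condition also on classes $\mu$ and $\nu$ at site $i$. Up to $2N^{-\varepsilon/4}$, the variable $R_i^\mu+R_i^\nu$ is then a sum of independent centred terms bounded by $2N^{-\varepsilon/4}$. By \eqref{eq:cov} its variance is $(2v+o(1))/L$. Bernstein's inequality bounds the probability that it lies below $-2y\sqrt v$ by $N^{-y^2+o(1)}$. Hence $\Prob_S(\mathcal E_i^\mu\cap\mathcal E_i^\nu)\le N^{-2\theta+o(1)}$, and the second moment method gives
$$
\Prob_S\Big(\bigcup_\mu\mathcal E_i^\mu\Big)\ge N^{-o(1)}\frac{(PN^{-\theta})^2}{PN^{-\theta}+(PN^{-\theta})^2}\ge N^{\min(0,1-\theta)-o(1)}.
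$$
Under $\Prob_S$ these unions are independent for different $i\in S$, and $|S|$ times the last bound diverges. So w.h.p.\ one of them occurs, and $h_{\min}\le\beta x-\sqrt v\,y+o(1)$. This proves statement 2.

For statement 3, apply statement 2 to the admissible function $f/\sqrt{L\omega}$. It has $\beta=0$ and $v=1$, so $h_{\min}/\sqrt{L\omega}\to-2$. \qed

\section{Proof of Theorem \ref{thm:dream} and Corollary \ref{cor}}\label{app:dream}

In this Appendix and the next, matrix estimates are in operator norm and hold w.o.p.\ with deterministic error bounds. The exceptional events contribute $O(N^{-10})$ to all expectations.

\paragraph{Step 1: comparison with the big-data limit.}
This step uses only $\alpha L\to\infty$ and $M\ge cL$, which imply $\alpha M\to\infty$. With $\bb F=\bb U^\top\bb E$, equation \eqref{eq:dec} gives
$$
\bb\Gamma:=\bb H-\bb H_0=r(\bb Z^\top\bb F+\bb F^\top\bb Z)+(\bb E^\top\bb E-\delta\bb 1).
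$$
Given $\bb Z$, the entries $F_{\mu i}=\zeta_i^\mu(\bar\chi_i^\mu-r)/\sqrt N$ are independent and centred, with variance $s/(NM)$. After normalization they are sub-Gaussian uniformly in $M$.

We use the following fact \cite[Thm.~4.6.1]{V}. If $n\ge k$ and an $n\times k$ matrix $\bb B$ has independent, centred, isotropic and uniformly sub-Gaussian rows, then $\|n^{-1}\bb B^\top\bb B-\bb 1\|\le K\sqrt{k/n}$ with probability at least $1-2e^{-k}$. After normalization, apply it to $\bb Z^\top$ and then, given $\bb Z$, to $\bb E$, $\bb F^\top$ and $\bb F\bb O$. Here $\bb O$ has $P$ orthonormal columns, depends only on $\bb Z$, and its range contains the archetypes. We obtain
\begin{equation}\label{eq:norms}
\|\bb C-\bb 1\|\le K\sqrt\alpha,\qquad\|\bb F\|\le\frac K{\sqrt M},\qquad\|\bb F\bb Z^\top\|+\|\bb E^\top\bb E-\delta\bb 1\|\le K\sqrt{\frac\alpha M}.
\end{equation}
The first bound needs only the standing assumptions on $P$. Since $\|r\bb Z\bb H_0^{-1/2}\|\le1$ and $\bb H_0\succeq\delta\bb 1$,
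\begin{equation}\label{eq:rel}
\|\bb\Gamma\|\le K/\sqrt M,\qquad\|\bb H_0^{-1/2}\bb\Gamma\bb H_0^{-1/2}\|\le K/\sqrt{\alpha M}\to0 .
\end{equation}
In particular $\lambda_{\min}(\bb H)\ge(1-o(1))\delta$. We take $\mathcal I=[\delta/2,K]$ with $K$ large.

The variance of the stability is
$$
\mathcal V:=\mu_2-\mu_1^2=\min_{a\in\mathbb R}\frac1P\,\E\|(f(\bb H)-a)\bb Z^\top\|_F^2 .
$$
Let $\mathcal V_0$ be the same quantity with $\bb H_0$ in place of $\bb H$. We have $f(\bb H_0)\bb Z^\top=\bb Z^\top\phi(\bb C)$, where $\phi(x)=f(\delta+r^2x)$. Thus $\mathcal V_0=\Var\phi(\Lambda)$, where the law of $\Lambda$ is defined by $\E\psi(\Lambda)=P^{-1}\E\Tr\bb C\psi(\bb C)$. This is a probability law because $\Tr\bb C=P$.

For $\phi(x)=x$ we recover the variance of the Hebbian stability, so $\Var\Lambda=(P-1)(N-1)/N^2$. Writing a variance as half the mean square difference of two independent copies gives
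\begin{equation}\label{eq:V0}
(1-o(1))\,\alpha\min\phi'^2-O(N^{-10})\le\mathcal V_0\le\alpha\max\phi'^2+O(N^{-10}),
\end{equation}
with extrema over $\{x\ge0:|x-1|\le K\sqrt\alpha\}$.

In each application, $f$ will be bounded on $\mathcal I$ or on the spectrum of $\bb H$, so that $b$ is bounded. We shall also check that
\begin{equation}\label{eq:pert}
\|(f(\bb H)-f(\bb H_0))\bb Z^\top\|\le K/\sqrt M .
\end{equation}
By the triangle inequality, this gives $|\sqrt{\mathcal V}-\sqrt{\mathcal V_0}|\le K/\sqrt M+O(N^{-5})$. Under these two conditions, Theorem \ref{thm:main}(3) shows that
\begin{equation}\label{eq:fail}
L\mathcal V_0\to\infty\quad\Longrightarrow\quad h_{\min}<0\ \text{ w.h.p.}
\end{equation}
A negative $h_{\min}$ excludes learning. With self-couplings this is Lemma \ref{lem}(1). Without them, some archetype is not a fixed point.

\paragraph{Step 2: normalization.}
Put $\kappa=\delta+1/t$ and
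$$
f(\lambda)=\frac{\kappa+r^2}{r^2}\,\frac{\lambda-\delta}{\lambda-\delta+\kappa},\qquad \tau_N=-f(0)=t\delta\Big(1+\frac\kappa{r^2}\Big).
$$
At $t=0$ all formulas are understood as limits. The kernel $\bb J^D(t)$ is a positive multiple of $f(\bb H)+\tau_N\bb 1$, so the two have the same dynamics.

Within distance $\delta/4$ of $\mathcal I$ we have $|\lambda-\delta+\kappa|\ge\kappa/4$ and $|\lambda-\delta|\le5|\lambda-\delta+\kappa|$. So $f$ is bounded there uniformly in $t$, and it is admissible. The resolvent identity gives
\begin{equation}\label{eq:res}
(f(\bb H)-f(\bb H_0))\bb Z^\top=r^{-2}\bb Q\bb\Gamma\bb Z^\top\bb D,
\end{equation}
where $\bb Q=\kappa(\bb H+1/t)^{-1}$ and $\bb D=(\kappa+r^2)(\kappa+r^2\bb C)^{-1}$. By \eqref{eq:rel}, $\bb Q=\kappa(\kappa+r^2\bb W)^{-1}+o(1)$, which is bounded. The matrix $\bb D$ is bounded because $\kappa\ge\alpha s$ and $\lambda_{\min}(\bb C)\ge\max(0,1-K\sqrt\alpha)$. This proves \eqref{eq:pert}. Finally,
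$$
\phi'(x)=\frac{\kappa(\kappa+r^2)}{(\kappa+r^2x)^2}.
$$

\paragraph{Step 3: the case $v=\infty$.}
For bounded $x\ge0$ we have $\phi'(x)\ge c\min(1,\kappa)$. Both $\alpha L$ and $\alpha L\kappa^2$ diverge, so $L\mathcal V_0\to\infty$ by \eqref{eq:V0}. By \eqref{eq:fail}, w.h.p.\ the network does not learn.

\paragraph{Step 4: the case $v<\infty$.}
Now $\kappa\to0$. Hence $\alpha\to0$ and $\tau_N\to\tau$. The eigenvalues of $\bb W$ are $0$ or $1+o(1)$, so
$$
\bb Q=\bb 1-\bb W+o(1),\qquad\bb D=\bb 1+o(1),\qquad f(\bb H)=(1+\kappa/r^2)(\bb 1-\bb Q)=\bb W+o(1).
$$
Thus $d\to0$, $\mu_1\to1$ and $b\to1/r$. In \eqref{eq:V0} we have $\phi'\sim\kappa/r^2$ uniformly, so $L\mathcal V_0\to v$.

By \eqref{eq:norms}, $\bb\Gamma\bb Z^\top=r\bb F^\top+o(M^{-1/2})$ and $\bb W\bb F^\top=o(M^{-1/2})$. Hence \eqref{eq:res} sharpens to
$$
f(\bb H)\bb Z^\top=\bb Z^\top\phi(\bb C)+r^{-1}\bb F^\top+o(M^{-1/2}).
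$$
Since $\E[\bb F|\bb Z]=0$ and $\E\|\bb F\|_F^2=Ps/M$, we obtain
$$
\sqrt{\mathcal V}=\sqrt{\mathcal V_0+s/(r^2M)}+o(L^{-1/2}).
$$
Therefore $L\omega=L\mathcal V-Lb^2s/M\to v$, and Theorem \ref{thm:main}(2) gives $h_{\min}\to h_*$ for $f(\bb H)$.

With self-couplings the matrix is $\tau_N\bb 1+\bb W+o(1)$, and its smallest eigenvalue is at least $\tau_N-o(1)$. The two claims follow from parts 3 and 1 of Lemma \ref{lem}. Without self-couplings the matrix is $\bb W+o(1)$. If $h_*>0$ we use Lemma \ref{lem}(3) with $\tau=0$. If $h_*<0$, some archetype is not a fixed point. This proves Theorem \ref{thm:dream}.

\paragraph{Step 5: the capacity.}
Pass to a subsequence along which $\alpha L^{1/3}\to a\in(0,\infty]$ and the limits $m,\tau$ exist. By Lemma \ref{lem}(2) we may assume $m>0$. With $k=2a^{3/2}/\varrho$ we have $2\sqrt v=k(1+1/\tau)$. If $v=\infty$ the network fails. Otherwise, the choice $(x,y)=(r,2)$ in \eqref{eq:hstar} gives $h_*\le1-2\sqrt v$, and $h_*$ tends to this bound as $m\to\infty$.

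With self-couplings, the relevant margin is
$$
1-2\sqrt v-\tau=1-k-\frac k\tau-\tau\le1-k-2\sqrt k,
$$
with equality at $\tau=\sqrt k$. The right side changes sign at $k=(\sqrt2-1)^2=3-2\sqrt2$. Without self-couplings the margin is $1-k-k/\tau$, whose supremum is $1-k$.

In both cases, for $k>k_c$ Theorem \ref{thm:dream} gives failure for all $m$ and $\tau$. For $k<k_c$ it gives success for a suitable $\tau$ and a large finite $m$. Solving $k=k_c$ for $a$ proves Corollary \ref{cor}. \qed

\section{Proof of Theorem \ref{thm:early}}\label{app:early}

We use Step 1 of App.~\ref{app:dream}. Let $f(\lambda)=1-e^{-t(\lambda-\delta)}$, so that $\bb J^E(t)$ is a positive multiple of $f(\bb H)+(e^{t\delta}-1)\bb 1$. Duhamel's formula reads
\begin{equation}\label{eq:duh}
f(\bb H)-f(\bb H_0)=\int_0^te^{-(t-t')(\bb H-\delta)}\,\bb\Gamma\,e^{-t'r^2\bb W}\,dt'.
\end{equation}

\paragraph{Success.}
Let $\alpha\to\alpha_0\in[0,1)$ with $\alpha L\to\infty$. There is a constant $\ell>0$ such that $\lambda_{\min}(\bb C)\ge\ell$ w.o.p. For $\alpha_0>0$ this holds because a Rademacher matrix with aspect ratio bounded away from one has smallest singular value at least $c\sqrt N$, with probability at least $1-e^{-cN}$ \cite{RV}. For $\alpha_0=0$, any $\ell<1$ works by \eqref{eq:norms}.

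Take $M=\lceil mL\rceil$ and $t=\theta r^{-2}\log L$, with constants $m>0$ and $\theta>1/(2\ell)$. On the right half-plane $|f|\le1+e^{t\delta}=N^{o(1)}$, so $f$ is admissible. Since $t\|\bb\Gamma\|\to0$, the first exponential in \eqref{eq:duh} has norm at most $2$, and $f(\bb H)=f(\bb H_0)+o(1)$. So $f(\bb H)$ is within $o(1)$ of the projector onto the span of the archetypes. This gives $d\to\alpha_0$, $\mu_1\to1$ and $b\to(1-\alpha_0)/r$.

Multiply \eqref{eq:duh} by $\bb Z^\top$ and use $\|e^{-t'r^2\bb W}\bb Z^\top\|\le Ke^{-t'r^2\ell}$. This yields \eqref{eq:pert}, with $K$ independent of $m$. Moreover,
$$
\mathcal V_0\le\E(\phi(\Lambda)-1)^2\le L^{-2\theta\ell}+O(N^{-10})=o(1/L).
$$
Hence $\limsup L\omega\le K/m$. By Theorem \ref{thm:main}(2), along any subsequence on which $L\omega$ converges, $h_{\min}$ has a limit that is at least $h_*((1-\alpha_0)/r,K/m,m)$. This bound tends to $1-\alpha_0$ as $m\to\infty$.

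For statement 2, choose $m$ so that $h_{\min}>(1-\alpha_0)/2$ w.h.p. By Theorem \ref{thm:main}(1), flipping at most $N^{1/3}$ neurons changes every field by $o(1)$. One update therefore restores the archetype.

For statement 1, let $\alpha\sim a/\log L$ with $a<2\varrho\log2$. Taking $\ell$ close to $1$, we can choose $\theta$ so that $\lim t\delta=a\theta/\varrho<\log2$. Then $\tau:=\lim(e^{t\delta}-1)<1$, and the projector is $\bb W+o(1)$. Lemma \ref{lem}(3) applies once $m$ is large.

\paragraph{Failure.}
Keep the self-couplings, and let $a/\log L\le\alpha\le1$ with $a>2\varrho\log2$. Passing to subsequences and using Lemma \ref{lem}(2), we may assume that $M\ge cL$ and that $t\delta$ has a limit in $[0,\infty]$. We may also assume $t>0$, since $\bb J^E(0)=0$ has no attractors.

Suppose that $\lim t\delta>\log2$. By \eqref{eq:rel}, the spectrum of $\bb J^E$ lies in $(1/2,1]$. The average of $h_i^\mu$ over $i$ is
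$$
\frac1N\big(\bb\zeta^{\mu\top}\bb J^E\bb\zeta^\mu-\Tr\bb J^E\big)<\frac12<\lambda_{\min}(\bb J^E),
$$
so Lemma \ref{lem}(1) excludes learning.

Suppose instead that $\lim t\delta\le\log2$. Then eventually $tr^2\le\theta\log L$ for some $\theta<1/2$. We work with $f/t$. It vanishes at $\delta$, and on the right half-plane its derivative is bounded by $e^{t\delta}\le3$. So it is bounded near $\mathcal I$ and admissible. It satisfies \eqref{eq:pert}, by \eqref{eq:duh} with the first exponential bounded by $3$. Since $t\sqrt\alpha\le K/\sqrt\alpha=O(\sqrt{\log L})$, the corresponding $\phi$ has
$$
\min\phi'\ge r^2e^{-tr^2(1+K\sqrt\alpha)}\ge L^{-\theta-o(1)}.
$$
By \eqref{eq:V0}, $L\mathcal V_0\ge L^{1-2\theta-o(1)}\to\infty$, and \eqref{eq:fail} concludes the proof. \qed

\end{document}
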